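# A Sharp Threshold for Convergence of the Softmax Policy Gradient with Function Approximation in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhang and Doan proved that the tabular softmax policy gradient reaches a Nash policy of a Markov potential game (MPG), provided that its iterates converge. We determine when such a theorem holds for log-linear softmax policies, whose parameters may be shared across actions, states and agents. The answer depends on one explicit number $\alpha$, computed from the Gram matrix of the features.

If $\alpha>0$, the Nash-gap tends to zero from every initialization, and it is at most $t^{-\alpha+o(1)}$ on a set of iterations of density one. This requires the usual state visitation assumption, but no convergence or nondegeneracy assumption. The exponent is optimal for every feature matrix. If $\alpha<0$, the policies can converge to a limit that is not Nash. For the gradient flow, we use a recent non-oscillation theorem to settle the case $\alpha=0$, and to extend the rate to the last iterate and to smooth neural networks whose tangent kernel satisfies a corresponding condition.

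## 1 Introduction

Markov games model several agents acting in a common environment, and policy gradient methods are a standard way to search for their Nash policies. In a Markov potential game, the agents' separate gradient steps add up to gradient ascent on one function. Under the softmax parameterization this does not by itself produce a Nash policy, because the gradient also vanishes when a profitable action loses its probability.

Chen, Zhang and Doan (2022, Theorem 3.4) rule this out for tabular policies, assuming that the iterates converge. They treat function approximation only experimentally. The new difficulty with shared parameters is that suppressing a bad action can suppress a good one, even at another state.

This paper measures that effect exactly. To each feature matrix we attach a *margin* $\alpha\le1$. Section 3 proves that a positive margin forces the Nash-gap to vanish, that $\alpha$ is the exact worst-case exponent, and that a negative margin allows non-Nash limits. The feature matrices of positive margin form an open set containing the tabular one. We therefore recover the theorem of Chen et al., with its convergence assumption no longer needed for the gap to vanish. Section 4 treats the gradient flow and neural networks.

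Small changes of parameterization matter. Suppose we add to each agent's tabular logits a bias vector shared by all states. With two actions, the worst-case exponent drops from $1$ to $1/|\mathcal S|$. With three actions and three states, convergence to Nash can fail.

### 1.1 Related work

**Single-agent policy gradient convergence.** Agarwal et al. (2021) proved global convergence for tabular softmax policies. Mei et al. (2020) obtained the rate $1/t$, and Li et al. (2021) showed that the problem-dependent constants can be exponentially large. For log-linear policies in bandits, Mei et al. (2023) and Lin et al. (2025) study convergence under conditions relating the features to a given reward ordering. Our condition involves only the features and covers all rewards and transitions.

**Policy gradient convergence in MPGs.** Leonardos et al. (2021) and Zhang, Ren and Li (2021) analyze the direct parameterization. Fox et al. (2022) and Sun et al. (2023) analyze the natural policy gradient. Apart from Chen et al., the closest work is Zhang et al. (2022). For tabular softmax policies with isolated stationary points, they prove convergence to Nash and a rate with a trajectory-dependent constant. They ask whether isolation can be dropped. Our results allow both degenerate games and shared parameters.

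**Geometry of gradient trajectories.** We adapt from Kurdyka, Mostowski and Parusiński (2000) the idea of comparing the energy with the radius, identifying one of finitely many exponents, and then using a renormalized energy. Logarithmic growth of the parameters is familiar from classification (Soudry et al., 2018). Lemma B.1 is a real, quantitative relative of the critical slopes studied by Sattelberger and van der Veer (2021). Ding (2026) and Do, Jentzen and Kuckuck (2026) prove non-oscillation theorems for gradient flows. We use the latter in Section 4 only.

## 2 Preliminaries

**Markov game.** There are $N$ agents, a finite state space $\mathcal S$, finite action sets with $|\mathcal A^i|\ge2$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu$. Let $\mathcal P$ be the compact set of product policies. For $\pi\in\mathcal P$, write $V^i_\pi$ for agent $i$'s value and $A^i_\pi(s,a^i)$ for its advantage, averaged over the other agents' actions. Put $d^\pi_\mu(s)=\sum_t\gamma^t\Pr^\pi(s_t=s)$. Throughout, we keep the visitation assumption of Chen et al.

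**Assumption 2.1.** $d^\pi_\mu(s)>0$ for all $\pi\in\mathcal P$ and $s\in\mathcal S$.

By compactness, $d^\pi_\mu(s)$ is then bounded away from zero.

**Markov potential game.** The game is an MPG if there is a function $\phi(s,a)$ whose expected discounted sum $\Phi_\pi$ satisfies
$$V^i_{\bar\pi^i,\pi^{-i}}(s)-V^i_\pi(s)=\Phi_{\bar\pi^i,\pi^{-i}}(s)-\Phi_\pi(s)$$
for all $i,s,\pi,\bar\pi^i$. Games with a common reward are examples. We abbreviate $\Phi_\pi(\mu)$ to $\Phi$. Since $\Phi=\mu^\top(I-\gamma P_\pi)^{-1}\phi_\pi$, it is a rational function of $\pi$ with no poles on $\mathcal P$.

**Nash policy.** The continuous function
$$\text{Nash-gap}(\pi)=\max_i\max_{\bar\pi^i}\big(V^i_{\bar\pi^i,\pi^{-i}}(\mu)-V^i_\pi(\mu)\big)$$
vanishes exactly at the Nash policies.

**Coordinates.** The letters $j,k,l$ denote triples $(i,s,a^i)$, and we write $\pi_j$ and $A_j$ accordingly. The *block* $B(j)$ consists of the triples with the same agent and state as $j$. Let $E$ be the space of vectors that sum to zero on each block, and let $\Pi$ be the orthogonal projection onto $E$. Logits $z$ define the policy $\pi_j=e^{z_j}/\sum_{l\in B(j)}e^{z_l}$, which depends only on $x=\Pi z$. We write $r^\pm=\max(\pm r,0)$.

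## 3 Convergence of the log-linear softmax policy gradient in MPGs

We start from two known facts: Lemma 3.1 of Chen et al., and an immediate consequence of the performance difference lemma.

**Lemma 3.1** (Gradient form and gap bound). *The logit gradient $g=\nabla_z\Phi$ lies in $E$. For $j=(i,s,a^i)$,*
$$g_j=\frac{\partial V^i_\pi(\mu)}{\partial z_j}=d^\pi_\mu(s)\,\pi_jA_j .$$
*Moreover, $\text{Nash-gap}(\pi)\le\max_jA_j/(1-\gamma)$.*

A *log-linear* policy has logits $z=z^\circ+X\theta$, for a fixed offset $z^\circ$ and feature matrix $X$. The policy gradient dynamics is
$$\theta_{t+1}=\theta_t+\eta\nabla_\theta\Phi=\theta_t+\eta X^\top g_t. \tag{1}$$
When the agents have disjoint parameters, (1) says that each agent ascends its own value. We also allow shared parameters. The centered logits obey
$$x_{t+1}=x_t+\eta Kg_t,\qquad K=\Pi XX^\top\Pi. \tag{2}$$

Call $X$ *full* if $K$ is positive definite on $E$, that is, if every policy with positive entries is representable. Let $L>0$ be a Lipschitz constant of $\nabla_\theta\Phi$. For rewards in $[0,1]$, Lemma 3.2 of Chen et al. permits $L=41N\|K\|/(4(1-\gamma)^3)$.

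**Definition 3.2** (Margin). Let $K$ be positive definite on $E$, and let $\Lambda=K^\dagger$ be its pseudoinverse. The *margin* of $K$ is
$$\alpha=\alpha(K)=1-\max_{j}\ \max_{k\in B(j)\setminus\{j\}}\ \frac1{\Lambda_{jj}}\sum_{l\notin\{j,k\}}\Lambda_{jl}^- . \tag{3}$$
The sum runs over the coordinates of all blocks.

Note that $\Lambda_{jj}>0$ and that $\Lambda$ annihilates vectors that are constant on each block.

**Lemma 3.3** (Maximum principle, proof in Appendix A). *Let $y\ge0$ have a zero in every block. If $y_j>0$, then*
$$(\Lambda y)_j\ge\Lambda_{jj}\big(y_j-(1-\alpha)\|y\|_\infty\big).$$
*If $\alpha\ge0$, then also $\sum_l|\Lambda_{jl}|\le4\Lambda_{jj}$ for every $j$.*

### 3.1 Convergence of the policy gradient dynamics under a positive margin

The main technical step is that the logits have an asymptotic velocity in logarithmic time, whatever the margin.

**Lemma 3.4** (Asymptotic velocity, proof in Appendix B). *Let $X$ be full and $0<\eta<2/L$. For every trajectory of (1) there is $v\in E$ such that*
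$$\frac1T\sum_{t=1}^T\big|t(x_{t+1}-x_t)-v\big|\to0 .$$

Combining it with the maximum principle gives the main result.

**Theorem 3.5** (Convergence and rate, proof in Appendix C). *Let $X$ be full with margin $\alpha>0$, and let $0<\eta<2/L$. In every MPG satisfying Assumption 2.1, and from every $\theta_0$, the dynamics (1) has the following properties.*

1. *$\text{Nash-gap}(\pi_t)\to0$. In particular, every limit point of $(\pi_t)$ is a Nash policy.*
2. *There is a set $\mathcal T\subset\mathbb N$ of natural density one along which*
$$\text{Nash-gap}(\pi_t)\le t^{-\alpha+o(1)}.$$

Hence the gap falls below $\epsilon$ within $\epsilon^{-1/\alpha-o(1)}$ iterations. The $o(1)$ terms may depend on the game, the features, $\eta$ and $\theta_0$. For $X=I$, our stepsize range contains that of Chen et al., and part 1 implies their Theorem 3.4.

### 3.2 Optimality of the margin

Adding tabular agents with two actions leaves the margin unchanged, since their rows contribute zero to the maximum in (3). We call them *auxiliary agents*.

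**Theorem 3.6** (Matching lower bound, proof in Appendix D). *Fix the states, action sets, discount factor and log-linear parameterization.*

1. *Suppose $X$ is full, $\beta>\alpha$ and $\beta\ge0$. After adding finitely many auxiliary agents, there is a common-reward game satisfying Assumption 2.1 with the following property. For every $\eta>0$ there are $\theta_0$ and $c>0$ such that $\pi_t$ converges and*
$$\text{Nash-gap}(\pi_t)\ge c\,(1+t)^{-\beta}\qquad\text{for all }t\ge0.$$
*If $\alpha<0$, one may take $\beta=0$ with one auxiliary agent, and the limit is then not Nash.*
2. *If $X$ is not full, every $\theta_0$ is a non-Nash fixed point of (1) in some common-reward game satisfying Assumption 2.1.*

*Both statements also hold for the flow $\dot\theta=\nabla_\theta\Phi$.*

Thus a polynomial rate with a game-independent exponent exists exactly when $X$ is full and $\alpha>0$. The optimal exponent is then $\alpha$.

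### 3.3 Margins of common parameterizations

Suppose every agent has $m$ actions and its own parameters. The examples follow from the identity $x^\top\Lambda x=\min\{|\theta|^2:\Pi X\theta=\Pi x\}$.

**Tabular.** Here $\Lambda=\Pi$ and $\alpha=1/(m-1)$. No feature matrix does better. Indeed, the $m-1$ numbers $-\Lambda_{jk}$ with $k\in B(j)\setminus\{j\}$ sum to $\Lambda_{jj}$, and we may choose the smallest of them in (3).

**One logit per block fixed at zero.** Each block of $\Lambda$ is the Laplacian of a star. For $m\ge3$ this gives $\alpha=0$, so no positive exponent is valid for all games.

**A linear head on fixed state features.** If the state features have an invertible Gram matrix $G$, then $\Lambda=G^{-1}\otimes(I-\mathbf 1\mathbf 1^\top/m)$ for each agent, and
$$\alpha=\frac1{m-1}-\max_s\sum_{s'\ne s}\frac{|(G^{-1})_{ss'}|}{(G^{-1})_{ss}} .$$
For $G\propto(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $0\le\rho<1$, this becomes
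$$\alpha=\frac1{m-1}-\frac{(|\mathcal S|-1)\rho}{1+(|\mathcal S|-2)\rho}.$$
The margin is always positive when $m=2$. One-hot features with a shared bias have $\rho=1/2$ and $\alpha=\frac1{m-1}-1+\frac1{|\mathcal S|}$, which gives the example in the introduction.

## 4 Convergence of the policy gradient flow under neural softmax policies

Now let $\theta\mapsto z(\theta)$ be a $C^1$ map on a Euclidean space, definable in an o-minimal structure that contains the exponential function. This includes feedforward networks of any size with tanh, sigmoid or softplus activations. We consider solutions of
$$\dot\theta=\nabla_\theta\Phi,\qquad t\ge0. \tag{4}$$
They satisfy $\dot x=K(t)g$, where $K(t)=\Pi\,Dz(\theta(t))\,Dz(\theta(t))^\top\Pi$ is the centered tangent kernel. We use the following result from a recent preprint.

**Theorem 4.1** (Do, Jentzen and Kuckuck, 2026, Theorem 1.1). *Let $F\in C^1(\mathbb R^n)$ and $D\subset\mathbb R^n$ be definable in an o-minimal structure. For any $C^1$ solution of $\dot\vartheta=\nabla F(\vartheta)$ on an interval, the set $\{t:\vartheta(t)\in D\}$ is a finite union of intervals and points.*

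It immediately implies that the policy converges under (4). The margin tells us when the limit is Nash.

**Theorem 4.2** (Last-iterate guarantees, proof in Appendix E). *Consider (4) in an MPG satisfying Assumption 2.1.*

1. *Suppose that the eigenvalues of $K(t)$ on $E$ lie between $t^{-o(1)}$ and $t^{o(1)}$, and that $\alpha_\infty:=\liminf_{t\to\infty}\alpha(K(t))>0$. Then $\text{Nash-gap}(\pi(t))\le t^{-\alpha_\infty+o(1)}$ as $t\to\infty$.*
2. *If the policy is log-linear, with $X$ full and $\alpha\ge0$, then $\pi(t)$ converges to a Nash policy.*

Together with Theorem 3.6, this gives a complete characterization.

**Corollary 4.3.** *The log-linear policy gradient flow converges to a Nash policy from every initialization, in every MPG satisfying Assumption 2.1 with auxiliary agents allowed, if and only if $X$ is full and $\alpha\ge0$.*

## 5 Conclusion and discussion

The margin of the feature kernel decides whether the tabular convergence theorem survives linear function approximation (Sections 3 and 4). When positive, it is also the exact worst-case exponent of the Nash-gap.

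**Future work.** (i) In discrete time we prove the rate on a set of density one. We do not prove it for every iterate, we do not prove that the policies have a single limit, and we leave convergence at $\alpha=0$ open. (ii) The initializations in part 1 of Theorem 3.6 may form a null set, so the threshold for almost every initialization may differ. (iii) For nonlinear networks, the kernel condition is a hypothesis on the trajectory. It would be useful to find architectures that enforce it.

## A Proof of Lemma 3.3

Choose $k\in B(j)$ with $y_k=0$. Then $k\ne j$ and
$$(\Lambda y)_j\ge\Lambda_{jj}y_j-\|y\|_\infty\sum_{l\notin\{j,k\}}\Lambda^-_{jl}.$$
The first claim follows from (3).

If $\alpha\ge0$, then $\sum_l\Lambda_{jl}^-\le2\Lambda_{jj}$. For $|B(j)|\ge3$, this follows by using two different $k$ in (3). For $B(j)=\{j,k\}$, use $\Lambda_{jk}=-\Lambda_{jj}$. Each row of $\Lambda$ sums to zero, which gives the second claim. ∎

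## B Proof of Lemma 3.4

### B.1 Notation

In this appendix $E$ carries the inner product $\langle x,x'\rangle=x^\top\Lambda x'$, and norms, gradients and Hessians refer to it. The map $\theta\mapsto\Pi X\theta$ is an isometry from the orthogonal complement of its kernel onto $E$. Hence (2) reads $x_{t+1}=x_t+\eta\nabla\Phi(x_t)$, and $\|\nabla^2\Phi\|\le L$. With $\kappa=1-\eta L/2\in(0,1)$,
$$\Phi(x_{t+1})-\Phi(x_t)\ge\eta\kappa|\nabla\Phi(x_t)|^2. \tag{5}$$

Let $\Phi_\infty=\lim_t\Phi(x_t)$ and $f=\Phi_\infty-\Phi$. On $\{f>0\}$ put
$$h=-\log f,\qquad p=\nabla h=\nabla\Phi/f,\qquad D_R=\{x:f(x)>0,\ |p(x)|\le R\}.$$
The softmax map is a bijection from $E$ onto the policies with positive entries, with inverse $x=\Pi\log\pi$. Both $f$ and $\nabla\Phi$ are rational in $\pi$, with no poles on $\mathcal P$. Positive constants $c,C,\delta$ may change from line to line.

### B.2 Geometry of the potential near the boundary

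We use two theorems from Bierstone and Milman (1988).

- *Uniformization* (Theorem 0.1). A compact subanalytic set is the image of a compact real analytic manifold under an analytic map.
- *Normal crossings* (Corollary 4.9). Suppose an analytic function on a real analytic manifold vanishes identically on no component. After composition with a proper analytic surjection from another manifold, it is locally a monomial in suitable coordinates times a nonvanishing analytic function.

**Lemma B.1.** *For each $R$ there are a constant $C$ and finitely many pairs $(w_\nu,b_\nu)\in E\times\mathbb Z_{\ge0}$ such that every $x\in D_R$ admits numbers $\sigma_\nu\ge0$ with*
$$\Big|x-\sum_\nu\sigma_\nu w_\nu\Big|+\Big|h(x)-\sum_\nu\sigma_\nu b_\nu\Big|\le C,\qquad|\langle p(x),w_\nu\rangle-b_\nu|\le Ce^{-\sigma_\nu}. \tag{6}$$

*Proof.* The closure of $\{(\pi(x),p(x)):x\in D_R\}$ is compact and semialgebraic. Uniformize it, so that $\pi$, $p$ and $f$ become analytic functions on a compact manifold, with $\pi\ge0$ and $f\ge0$. Discard the components on which $f\prod_j\pi_j$ vanishes identically. Every $x\in D_R$ still has a preimage.

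Apply the normal crossings theorem to this product. By unique factorization of analytic germs, $f$ and each $\pi_j$ are also locally monomials times nonvanishing functions. Cover the resulting compact manifold by finitely many coordinate cubes $\{|\xi_\nu|\le1\}$, with these forms valid on a neighborhood of each cube.

Fix a cube. For each coordinate that occurs in one of the monomials, put $\sigma_\nu=-\log|\xi_\nu|$. These coordinates are all nonzero exactly where $f$ and all $\pi_j$ are positive. At such points $p=p(x)$ for $x=\Pi\log\pi$, by continuity. Taking logarithms gives
$$x=\sum_\nu\sigma_\nu w_\nu+\psi(\xi),\qquad h=\sum_\nu\sigma_\nu b_\nu+\psi_0(\xi),$$
where $\psi,\psi_0$ are analytic near the cube and $b_\nu$ is the exponent of $\xi_\nu$ in $f$. This is the first estimate.

Evaluate the identity $dh=\langle p,dx\rangle$ on the vector field $-\xi_\nu\,\partial/\partial\xi_\nu$. Since $|p|\le R$, we obtain $b_\nu=\langle p,w_\nu\rangle+O(|\xi_\nu|)$, which is the second estimate.

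Finally, join the lists of all cubes. For a given $x$, choose one cube containing a preimage and set $\sigma_\nu=0$ for the indices of the other cubes. ∎

Call $(x_n)\subset\{f>0\}$ a *$v$-sequence* if $h(x_n)\to\infty$ and $x_n/h(x_n)\to v$. Call $v\ne0$ *critical* if some $v$-sequence satisfies $p(x_n)\to v/|v|^2$.

**Lemma B.2.**

- (a) *$\langle p,x\rangle-h$ is bounded on each $D_R$.*
- (b) *There is $c_0>0$ such that $|p|\ge c_0$ wherever $h$ is large enough.*
- (c) *For each $q\in E$ there is $\varepsilon>0$ such that $\langle q,x\rangle-h$ is bounded on $\{|p-q|\le\varepsilon\}$.*
- (d) *For each $\varepsilon>0$, only finitely many critical vectors have norm at least $\varepsilon$.*
- (e) *Along a $v$-sequence in $D_R$, we have $\langle p,v\rangle=1+O(f^\delta)$ for some $\delta>0$.*
- (f) *If $(x_n)$ is a $v$-sequence and $x_n'-x_n$ is bounded, then $|\nabla^2f(x_n')v|=O(f(x_n)^\delta)$ for some $\delta>0$.*

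*Proof.* (a) Use (6) and the bound $\sigma e^{-\sigma}\le1$.

(b) Take $R=1$. If $|p|$ is small enough, the second estimate in (6) bounds every $\sigma_\nu$ with $b_\nu\neq0$. The first estimate then bounds $h$.

(c) Take $R=|q|+1$. We have $\langle q,x\rangle-h=\sum_\nu\sigma_\nu(\langle q,w_\nu\rangle-b_\nu)+O(1)$. For $p$ close to $q$, (6) bounds every $\sigma_\nu$ whose coefficient in this sum is nonzero.

(d) Take $R=2/\varepsilon$ and a sequence witnessing that $v$ is critical. Pass to a subsequence on which each $\sigma_\nu$ is bounded or tends to infinity, and let $I$ index the latter. Then $q=v/|v|^2$ lies in the span of $\{w_\nu\}_{\nu\in I}$ and satisfies $\langle q,w_\nu\rangle=b_\nu$ for $\nu\in I$. Thus $I$ determines $q$, and hence $v$.

(e) Let $I_n=\{\nu:\sigma_\nu\ge\delta h(x_n)\}$. By (6), the distance from $(v,1)$ to the span of $\{(w_\nu,b_\nu)\}_{\nu\in I_n}$ is at most $C\delta+o(1)$. There are only finitely many such subspaces. For small $\delta$ and large $n$, the vector $(v,1)$ therefore belongs to this span. Fix one representation of $(v,1)$ for each such index set. Then $\langle p,v\rangle-1$ is a bounded linear combination of the numbers $\langle p,w_\nu\rangle-b_\nu=O(e^{-\delta h})$, $\nu\in I_n$.

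(f) Put $y_j=\max_{l\in B(j)}v_l-v_j$. If $y_j>0$, then $\pi_j(x_n')=O(e^{-\delta h(x_n)})$. Since $g\in E$, the derivative of $f$ in direction $v$ is $\sum_jy_jg_j$. Each $g_j$ is $\pi_j$ times a smooth function on $\mathcal P$, and $|\nabla\pi_j|\le C\pi_j$. Hence $|\nabla g_j|\le C\pi_j$, and the claim follows. ∎

### B.3 Analysis of the iterates

Write $f_t,h_t,p_t$ for the values at $x_t$, and $\Delta$ for the forward difference. If some $f_t=0$, then (5) shows that the sequence is constant from then on, and $v=0$ works. So assume $f_t>0$ for all $t$. Then $h_t\to\infty$.

Put $\tau_t=\eta f_t$, so that $\Delta x_t=\tau_tp_t$. These steps are bounded. By Taylor's theorem,
$$f_{t+1}=f_t(1-\tau_tQ_t),\qquad Q_t=|p_t|^2-\tfrac\eta2\langle p_t,H_tp_t\rangle, \tag{7}$$
where $H_t$ is the Hessian of $f$ at a point of the segment $[x_t,x_{t+1}]$. Consequently,
$$\kappa|p_t|^2\le Q_t\le2|p_t|^2,\qquad\Delta h_t\ge\tau_tQ_t,\qquad\Delta(1/\tau_t)=\frac{Q_t}{1-\tau_tQ_t}\ge Q_t. \tag{8}$$
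By Lemma B.2(b), for large $t$ we have $f_t\le C/t$ and $|\Delta x_t|\le C\Delta h_t$. Thus $\bar x_t:=x_t/h_t$ is bounded, and
$$|\Delta\bar x_t|=\frac{|\Delta x_t-\bar x_t\Delta h_t|}{h_{t+1}}\le\frac{C\Delta h_t}{h_{t+1}},\qquad\Delta|\bar x_t|=\frac{\Delta|x_t|-|\bar x_t|\Delta h_t}{h_{t+1}}. \tag{9}$$

**Step 1: $\bar x_t$ converges.** Let $\mathcal K\subset E$ be a compact set containing neither $0$ nor a critical vector. We claim that there is $c>0$ such that
$$\Delta|\bar x_t|\le-c|\Delta\bar x_t|\qquad\text{for all large }t\text{ with }\bar x_t\in\mathcal K. \tag{10}$$

By (9), it suffices to show that $\Delta|x_t|/\Delta h_t\le|\bar x_t|-c$ at these times. If this fails for every $c>0$, there is a subsequence with $\bar x_t\to v\in\mathcal K$ and $\liminf\Delta|x_t|/\Delta h_t\ge|v|$. By (8) this ratio is at most $1/(\kappa|p_t|)$, so we may assume $p_t\to q$.

Lemma B.2(a) gives $\langle q,v\rangle=1$. Hence $q=v/|v|^2+q^\perp$ with $q^\perp\perp v$, and $\Delta|x_t|/\tau_t\to1/|v|$. Lemma B.2(f) gives $H_tv\to0$, so $\liminf Q_t\ge|v|^{-2}+\kappa|q^\perp|^2$. Therefore
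$$|v|\le\frac{|v|^{-1}}{|v|^{-2}+\kappa|q^\perp|^2}.$$
This forces $q^\perp=0$, so $v$ is critical. The contradiction proves (10).

By (9), we always have $\Delta|\bar x_t|\le o(1)$. Suppose $\liminf|\bar x_t|<\limsup|\bar x_t|$. By Lemma B.2(d), some interval $[r_1,r_2]$ with $r_1<r_2$ lies strictly between these numbers and contains no norm of a critical vector. Apply (10) to the corresponding annulus. For large $t$, the inequality $|\bar x_t|\le r_2$ then implies $|\bar x_{t+1}|\le r_2$, a contradiction. So $|\bar x_t|$ has a limit $r$.

If $r=0$, Step 1 is complete. If $r>0$, then $|x_t|\to\infty$ with bounded steps, so $h_{t+1}/h_t\to1$ and $\Delta\bar x_t\to0$. The limit set of $\bar x_t$ is therefore connected. If it is not a single point, Lemma B.2(d) provides a noncritical limit point $v$. Take a closed ball $\mathcal K$ of radius $2\varepsilon$ about $v$ that avoids $0$, all critical vectors and some other limit point. Infinitely often the sequence travels from within $\varepsilon$ of $v$ to the outside of $\mathcal K$. By (10), each such passage lowers $|\bar x_t|$ by at least $c\varepsilon$. This contradicts $|\bar x_t|\to r$.

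Let $v=\lim\bar x_t$. By the Cauchy–Schwarz inequality and summation over dyadic intervals, it remains to prove
$$\frac1T\sum_{T\le t<2T}|t\Delta x_t-v|^2\to0. \tag{11}$$

**Step 2: the case $v=0$.** On $D_R$, Lemma B.2(a) gives $h\le R|x|+C$. Hence $|p_t|\to\infty$, and (8) gives $tf_t\to0$. By (5), the left side of (11) is at most $4\eta Tf_T/\kappa$, which tends to zero.

**Step 3: the case $v\ne0$.** Put
$$q=v/|v|^2,\qquad e_t=p_t-q,\qquad U_t=\langle q,x_t\rangle-h_t,\qquad R=2|q|/\kappa .$$
Note that $U_t=o(h_t)$.

When $|p_t|\le R$, Lemma B.2(e) and (f) give $\langle q,e_t\rangle=O(f_t^\delta)$ and $H_tq=O(f_t^\delta)$. Thus
$$Q_t=|q|^2+|e_t|^2-\tfrac\eta2\langle e_t,H_te_t\rangle+O(f_t^\delta).$$
When $|p_t|>R$, we have $Q_t-\langle q,p_t\rangle\ge\kappa|p_t|^2/2$ and $|p_t|/2\le|e_t|\le2|p_t|$. In both cases,
$$Q_t-\langle q,p_t\rangle\ge\tfrac\kappa8|e_t|^2-Cf_t^\delta,\qquad Q_t=|q|^2+O(|e_t|^2)+o(1). \tag{12}$$
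Since $\Delta U_t\le\tau_t(\langle q,p_t\rangle-Q_t)$ and $f_t\le C/t$, it follows that
$$\Delta U_t\le-\tfrac\kappa8\tau_t|e_t|^2+Ct^{-1-\delta}. \tag{13}$$

Next we show that $\liminf|e_t|=0$. Otherwise $Q_t\le C|e_t|^2$ for large $t$, and (12) gives $\langle q,p_t\rangle\le(1-c)Q_t$ for some $c\in(0,1)$. Then $\Delta U_t\le-c\Delta h_t$, contradicting $U_t=o(h_t)$.

By Lemma B.2(c), $U_t$ is therefore bounded along a subsequence. Summing (13) yields
$$\sum_t\tau_t|e_t|^2<\infty. \tag{14}$$
In particular $\tau_tQ_t\to0$. By (8), (12) and (14),
$$\frac1{\tau_{t+1}}=\frac{1+\varepsilon_t}{\tau_t}+|q|^2+o(1),\qquad\sum_t|\varepsilon_t|<\infty .$$
Divide by the partial products of $1+\varepsilon_t$, started at a large index. They have a positive limit, so $t\tau_t\to|q|^{-2}=|v|^2$. Now (14) gives $\sum_t|e_t|^2/t<\infty$. Since
$$t\Delta x_t-v=(t\tau_t-|v|^2)q+t\tau_te_t,$$
(11) follows. ∎

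## C Proof of Theorem 3.5

Take $v$ from Lemma 3.4 and put $v_t=t(x_{t+1}-x_t)$. Summation by parts gives $x_t/\log t\to v$. Let $y_j=\max_{l\in B(j)}v_l-v_j$. Then $y\ge0$ has a zero in every block, $\Lambda y=-\Lambda v$, and
$$\pi_{t,j}=t^{-y_j+o(1)}.$$
A nonnegative sequence whose averages tend to zero tends to zero along a set of density one. So there is such a set $\mathcal T$ along which $v_t\to v$. By (2),
$$\eta t\,g_t\to-\Lambda y\qquad\text{along }\mathcal T. \tag{15}$$

First we show $\|y\|_\infty\le1$. Otherwise take $j$ with $y_j=\|y\|_\infty>1$. Since $|g_{t,j}|\le C\pi_{t,j}$, (15) gives $(\Lambda y)_j=0$. But Lemma 3.3 gives $(\Lambda y)_j\ge\alpha\Lambda_{jj}y_j>0$.

Now consider any coordinate $j$.

- If $y_j>1-\alpha$, Lemma 3.3 gives $(\Lambda y)_j>0$. By (15), $A_{t,j}<0$ for all large $t\in\mathcal T$.
- If $y_j\le1-\alpha$, then (15) and Assumption 2.1 give $A_{t,j}\le C/(t\pi_{t,j})\le t^{-\alpha+o(1)}$ on $\mathcal T$.

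Lemma 3.1 now proves part 2.

For part 1, let $t'$ be the first element of $\mathcal T$ with $t'\ge t$. Density one implies $t'/t\to1$. By Lemma 3.4,
$$|x_{t'}-x_t|\le\frac{t'-t}{t}|v|+\frac1t\sum_{n=1}^{t'}|v_n-v|\to0 .$$
The softmax map is Lipschitz and the Nash-gap is uniformly continuous on $\mathcal P$. So part 2 implies part 1. ∎

## D Proof of Theorem 3.6

We first record a version of the classical Lyapunov–Perron construction.

**Lemma D.1.** *Let $J$ be diagonalizable over $\mathbb R$ and let $\delta>0$. Suppose that $R(t,\zeta)$ is continuous and $|R(t,\zeta)|\le C(|\zeta|^2+t^{-\delta})$ for $|\zeta|\le1$ and large $t$. Then each of the equations*
$$\zeta_{t+1}-\zeta_t=\frac{J\zeta_t+R(t,\zeta_t)}t,\qquad\dot\zeta=\frac{J\zeta+R(t,\zeta)}t$$
*has a solution that is defined for all large $t$ and tends to zero.*

*Proof.* Use the maximum norm in an eigenbasis. Choose $0<\sigma<\delta$ with $\sigma<|\lambda|$ for every negative eigenvalue $\lambda$. Let $\mathcal Z$ be the set of sequences with $|\zeta_t|\le t^{-\sigma}$ for $t\ge t_0$. Given $\varepsilon>0$, a large $t_0$ ensures $|R(t,\zeta_t)|\le\varepsilon t^{-\sigma}$ on $\mathcal Z$.

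For $\zeta\in\mathcal Z$, let $r_t$ be the coordinate of $R(t,\zeta_t)$ along an eigenvector with eigenvalue $\lambda$. We solve $\xi_{t+1}=(1+\lambda/t)\xi_t+r_t/t$ as follows.

If $\lambda<0$, start from $\xi_{t_0}=0$. For $\varepsilon\le|\lambda|-\sigma$ and $t_0\ge|\lambda|$, induction gives
$$|\xi_{t+1}|\le(1-\sigma/t)t^{-\sigma}\le(t+1)^{-\sigma}.$$
If $\lambda\ge0$, take
$$\xi_t=-\sum_{n\ge t}\frac{r_n}n\prod_{n'=t}^n(1+\lambda/n')^{-1},$$
which satisfies $|\xi_t|\le\varepsilon(1+1/\sigma)t^{-\sigma}$.

For small $\varepsilon$, this defines a self-map of $\mathcal Z$. In the product topology the map is continuous and $\mathcal Z$ is compact and convex. The Schauder–Tychonoff theorem gives a fixed point, which is the required solution.

For the differential equation, use continuous functions with the same bound and the topology of locally uniform convergence. Set $\xi(t)=\int_{t_0}^t(t/s)^\lambda r(s)\,ds/s$ if $\lambda<0$, and $\xi(t)=-\int_t^\infty(t/s)^\lambda r(s)\,ds/s$ otherwise. In both cases $|\xi(t)|\le\varepsilon t^{-\sigma}/|\lambda+\sigma|$. The images are equicontinuous, so the same fixed point theorem applies. ∎

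**The class of games.** Let the initial state and all later states be uniform, regardless of the actions. Assumption 2.1 then holds. By choosing the common reward, we can make $\Phi$ any linear combination of monomials, each a product of action probabilities of distinct agents at one state. Such a $\Phi$ is affine in each block. Deviating to action $j$ in its block shows that
$$\text{Nash-gap}(\pi)\ge\frac{\partial\Phi}{\partial\pi_j}-\sum_{l\in B(j)}\pi_l\frac{\partial\Phi}{\partial\pi_l}=\frac{g_j}{\pi_j}. \tag{16}$$
An affine change puts the rewards in $[0,1]$ and only rescales the stepsize and the gap.

**Part 2.** Choose $u\in E\setminus\{0\}$ with $X^\top u=0$, and let $\Phi=\sum_lu_l\pi_l/\pi_{0,l}$. At $\theta_0$ we have $g=u$, so $\theta_0$ is fixed. Some $u_j$ is positive, so the gap is positive by (16).

**Part 1: the game.** Let $(j,k)$ attain the maximum in (3). Define
$$y_j=1-\alpha,\qquad y_l=1\ \text{ if }l\notin\{j,k\}\text{ and }\Lambda_{jl}<0,\qquad y_l=0\ \text{ otherwise}.$$
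Every block contains a zero of $y$. For $B(j)$ it is $k$. In any other block, the entries $\Lambda_{jl}$ sum to zero and so are not all negative. Put $u=-\Lambda y\in E$. By (3), $u_j=0$. Let $n_l$ be the number of zeros of $y$ in $B(l)$.

If $\alpha<1$, choose integers $D\ge1$ and $0\le D'\le D$ with $\alpha<D'/D\le\beta$. For $\beta=0$ take $D=1$ and $D'=0$. If $\alpha=1$, take $D=1$ and omit the last term in (17) below.

Add $D$ auxiliary agents with actions $\{0,1\}$. Let $\chi_{r,s}$ be the probability that the $r$-th of them plays $1$ at state $s$. With $l$ ranging over the original coordinates and $s(l)$ denoting the state of $l$, set
$$\Phi=\sum_{\substack{l\ne j\\y_l=1}}n_lu_l\pi_l+\sum_s\Big(\prod_{r=1}^D\chi_{r,s}\Big)\Big(\sum_{\substack{s(l)=s\\y_l=0}}u_l(n_l\pi_l-1)-\frac1{2D}\Big)+\pi_j\prod_{r=1}^{D'}\chi_{r,s(j)}. \tag{17}$$

From now on $E,\Pi,K,\Lambda$ include the auxiliary blocks. On each such block, extend $y$ by $(0,1/D)$ and $u$ by $(1,-1)/(2D)$. We still have $u=-\Lambda y$, and hence $Ku=-\Pi y$.

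**Part 1: the trajectory.** Substitute $x=-\Pi y\log T+\zeta$, with $\zeta\in E$ and $|\zeta|\le1$. For some $\delta\in(0,1)$ and every coordinate $l$,
$$\pi_l=T^{-y_l}\big(P_l(\zeta)+O(T^{-\delta})\big),\qquad P_l(\zeta)=\frac{e^{\zeta_l}}{\sum_{l'\in B(l),\,y_{l'}=0}e^{\zeta_{l'}}}.$$
The error is uniform in $\zeta$, together with its first derivatives. The last term of (17) has order $T^{-(1-\alpha)-D'/D}$, and $(1-\alpha)+D'/D>1$. After decreasing $\delta$, we therefore have
$$T\Phi=\Psi(\zeta)+O(T^{-\delta})\quad\text{in }C^1,$$
where $\Psi$ is obtained from the first two sums in (17) by replacing each probability with the corresponding $P_l$.

We claim that $\nabla\Psi(0)=u$. At $\zeta=0$, each $n_lP_l$ equals $1$. Its differential is $d\zeta_l$ minus a form that depends only on the block. These forms cancel, because $u$ sums to zero on each block and $u_j=0$. Each auxiliary block, with coordinates $(\zeta_0,\zeta_1)$, contributes $-(d\zeta_1-d\zeta_0)/(2D)$. This proves the claim.

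Put $T=\eta t$. Since $Ku=-\Pi y$, equation (2) becomes the recursion in Lemma D.1, with $J=K\nabla^2\Psi(0)$. This operator is self-adjoint on $E$ for the inner product $x^\top\Lambda x'$, so it is diagonalizable over $\mathbb R$. For the flow, put $T=t$ to obtain the differential equation in the lemma. In both cases there is a trajectory with $\zeta\to0$, and its policy converges.

Suppose $\alpha<1$. Along this trajectory, $T\pi_l\,\partial\Phi/\partial\pi_l\to u_l$ for $l\in B(j)$, so the sum in (16) is $o(1/T)$. Also $\partial\Phi/\partial\pi_j\sim T^{-D'/D}$. Since $D'\le D$, the gap is at least $(1-o(1))T^{-D'/D}$.

If $\alpha=1$, apply (16) to action $0$ of the auxiliary agent. It gives a gap of at least $(1-o(1))/(2T)$.

In either case the gap is at least $ct^{-\beta}$ for large $t$. Since $X$ is full, a sufficiently late point of this trajectory is realized by some $\theta_0$. Restarting the clock there completes the proof. ∎

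## E Proof of Theorem 4.2

The curve $(\theta(t),t)$ is a gradient trajectory of the definable function $(\theta,s)\mapsto\Phi+s$. By Theorem 4.1, every definable function of $(\theta(t),t)$ eventually has constant sign. Comparing it with constants shows that it has a limit in $[-\infty,\infty]$.

In particular $\pi(t)$ converges, and each block eventually has a fixed coordinate with the largest logit. Put $Y_j=\max_{l\in B(j)}z_l-z_j\ge0$. For large $t$,
$$\pi_j\asymp e^{-Y_j},\qquad\Lambda(t)\dot Y=-g, \tag{18}$$
where $\Lambda(t)=K(t)^\dagger$.

**Part 1.** Let $y_j=\lim t\dot Y_j$. Integration gives $Y_j/\log t\to y_j$. Thus $y_j\in[0,\infty]$, and $y$ has a zero in every block. Also, $\Lambda_{jj}(t)$ lies between $t^{-o(1)}$ and $t^{o(1)}$.

Suppose $\max_jy_j>1$. Put $M(t)=\|t\dot Y\|_\infty$ and $\hat y=\lim t\dot Y/M(t)$. Then $\hat y\ge0$ has a zero in every block, and $\|\hat y\|_\infty=1$. Choose $j$ with $\hat y_j=1$. Both parts of Lemma 3.3 give
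$$-\frac{tg_j}{\Lambda_{jj}M(t)}=\frac{(\Lambda\hat y)_j}{\Lambda_{jj}}+o(1)\ge\alpha_\infty-o(1).$$
But $y_j>1$ and $|g_j|\le C\pi_j$, so the left side tends to zero. Hence $\|y\|_\infty\le1$.

It follows from (18) that $|g|\le t^{-1+o(1)}$. If $y_j>1-\alpha_\infty$, Lemma 3.3 gives
$$-tg_j/\Lambda_{jj}\ge y_j-(1-\alpha_\infty)-o(1),$$
so $A_j<0$ for large $t$. Otherwise $A_j\le C|g_j|/\pi_j\le t^{-\alpha_\infty+o(1)}$. Lemma 3.1 completes part 1.

**Part 2.** Now $\Lambda$ is constant. Put $I_j(t)=\int_0^t\pi_j$. Integrating (18) gives
$$(\Lambda Y)_j=O(1)-\int_0^tg_j\le C(1+I_j). \tag{19}$$
The order of the $Y_j$ is eventually fixed, and all their differences have limits in $[-\infty,\infty]$.

We use a truncation in the style of Stampacchia's proof of the maximum principle. Fix $k$, and put
$$W_j=(Y_j-Y_k)^+,\qquad\mathcal L=\{j:Y_j-Y_k\to\infty\}.$$
The vector $Y-W$ is nonnegative, has a zero in every block, and attains its maximum wherever $Y_j\ge Y_k$. Either it is zero, or Lemma 3.3 applies at these coordinates. As $\alpha\ge0$, both cases give
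$$(\Lambda W)_j\le(\Lambda Y)_j\qquad\text{whenever }Y_j\ge Y_k. \tag{20}$$
Since $W$ has a zero in every block, $W^\top\Lambda W\ge c|W|^2$. The entries of $W$ outside $\mathcal L$ are bounded, so they contribute at most $C|W|$ to this quadratic form. For the entries in $\mathcal L$, use (19) and (20). We obtain
$$|W|\le C\Big(1+\sum_{j\in\mathcal L}I_j\Big). \tag{21}$$

First choose $k$ so that $Y_k$ is eventually largest among the coordinates with $I_k(\infty)=\infty$. Such coordinates exist in every block. Then $I_j$ is bounded for $j\in\mathcal L$, so $W$ is bounded by (21). Hence $\pi_j\ge c\pi_k$ for every $j$, and all the integrals $I_j$ diverge.

Now suppose that some advantage $A_k$ has a positive limit, and apply the truncation with this $k$. For $j\in\mathcal L$ we have $\pi_j/\pi_k\to0$, so $I_j=o(I_k)$. By (21), $|W|=o(I_k)$. On the other hand, $g_k\ge c\pi_k$ for large $t$, so (19) and (20) give $(\Lambda W)_k\le C-cI_k$. Since $I_k\to\infty$, these two estimates contradict each other.

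Every limiting advantage is therefore nonpositive. By Lemma 3.1, the limit policy is Nash. ∎
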